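# How Much Storage Replaces Foresight in AGC with Ramp Headroom: One Controller for All Convex Rainflow and Wear Costs

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper studies the real-time division of a net-load signal between generators and a Battery Energy Storage System (BESS) in Automatic Generation Control (AGC). The generators are modeled by their ramp limit, and the current net load is assumed known. The benchmark has perfect foresight, while the controller may ramp \(1+\varepsilon\) times faster. We construct a forecast-free controller under which a BESS enlarged by a factor \(\gamma\) suffers, per unit of size, no more rainflow aging and no more power wear than the benchmark BESS. This holds simultaneously for all signals, all horizons, and all convex aging and wear functions. For lossless storage \(\gamma=4/\varepsilon+14+5\varepsilon\), and no controller with finite preview can go below \(4/\varepsilon+2\). With round-trip efficiency \(\eta\), the leading term is \(4/(\eta\varepsilon)\), within a factor \(2/(1+\eta^2)\) of optimal. For the peak energy deviation, measured against the benchmark's energy range, the optimal factor is exactly \(1+2/(\eta\varepsilon)\). Without headroom no finite factor exists. The aging guarantee extends to fleets with different aging functions, a common efficiency and no power limits.

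**Index Terms**—Battery Energy Storage System, Automatic Generation Control, Rainflow Counting, Competitive Analysis.

## I. INTRODUCTION

Generators can sustain a change of output but reach it slowly. Batteries respond at once, but hold little energy and age with every cycle. Xu, Parisio, Li, Dong and Ding [1] combine the two by letting an aggregated BESS cover the imbalance that the generators have not yet removed. They price battery use by rainflow aging and power wear, and bound the regret of a distributed allocation against the optimum of each time step.

That analysis takes the imbalance as given. However, the imbalance is itself the result of a decision, namely how the generators are ramped. This paper asks how well that decision can be made without a forecast. There are three obstacles.

*1) Energy Neutrality:* Stored energy accumulates the generators' tracking error, so a small persistent error exhausts any battery. Existing designs split the signal by feedback [2] or by an optimized filter [3]. Storage has been sized for a fixed filter in terms of the signal amplitude [4], and causal controllers have been compared numerically with perfect foresight [5]. These results do not bound the storage needed relative to the best schedule for each signal.

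*2) Path-Dependent Aging:* Rainflow aging depends on nested cycles of all depths. Shi et al. [6] obtain a horizon-independent gap to the offline optimum for one battery that may decline regulation at fixed penalties. Their model contains no ramp-limited resource. Heterogeneous fleets have recently been treated by reinforcement learning [7].

*3) Missing Foresight:* A controller cannot tell a short fluctuation from the beginning of a long ramp. The price of causality has been studied for resource procurement [8], but the closest mathematical results concern differentiation. Seeber and Haimovich [9] found the optimal accuracy of exact differentiators under noise of unknown amplitude, and Aldana-López et al. [10] attained it with a rate-limited output. In our setting, such results bound the generators' power error. They bound neither its running sum, which determines the stored energy, nor the cycles of that sum.

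We compare with perfect foresight under resource augmentation, as in online scheduling [11]. The controller has ramp headroom \(\varepsilon>0\) over the benchmark. The contributions are as follows.

- One controller is competitive for every convex aging function and every convex wear function, including hard energy and power limits (Theorem 1). For lossless storage and \(\varepsilon\le1\), its size factor is optimal up to an additive constant (Theorem 5).
- The optimal factor for the peak energy deviation is determined exactly, for every headroom and efficiency. No finite preview improves it (Theorems 2 and 4).
- For aging costs and a common efficiency, the guarantee extends to heterogeneous fleets with no loss in the factor. No unit ever opposes the imbalance (Theorem 3).

Section II states the model. Section III gives the controller and its guarantees. Section IV proves the lower bounds, and Section V concludes.

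## II. PROBLEM FORMULATION

Write \(a_+=\max(a,0)\) and \(\Delta x_t=x_t-x_{t-1}\). For a path \(x_0,\dots,x_T\), let \(\mathrm{TV}(x)=\sum_t|\Delta x_t|\) and \(\mathrm{rng}(x)=\max_t x_t-\min_t x_t\).

### A. AGC Framework with Ramp Headroom

The net-load deviation \(r_1,r_2,\dots\) is an arbitrary real sequence, with \(r_0=0\). After observing \(r_1,\dots,r_t\), a *controller* chooses the generators' output \(g_t\) subject to

\[ g_0=0,\qquad |\Delta g_t|\le\kappa:=1+\varepsilon. \]

The BESS delivers \(r_t-g_t\). Up to sign, this residual plays the role of the area injection error in [1]. Turbine and network dynamics are not modeled.

A *benchmark* is any sequence \(f\) with \(f_0=0\) and \(|\Delta f_t|\le1\). It may depend on the whole signal and on the cost functions.

### B. BESS Model

Let \(\eta\in(0,1]\) be the round-trip efficiency, and measure stored energy by what it can deliver. Put \(\psi(a)=a\) for \(a\ge0\) and \(\psi(a)=\eta a\) for \(a<0\). The net energies drawn under the controller and under the benchmark satisfy

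\[ \Delta z_t=\psi(r_t-g_t),\qquad \Delta y_t=\psi(r_t-f_t),\qquad z_0=y_0=0. \]

Note that

\[ \eta(a-a')\le\psi(a)-\psi(a')\le a-a'\qquad(a\ge a'). \tag{1} \]

### C. Cost Model

A *cost function* is a convex, lower semicontinuous map \([0,\infty)\to[0,\infty]\) that vanishes at zero.

Rainflow counting considers four consecutive turning points. It removes the middle two if their interval lies within that of the outer two, and records two half cycles. When no removal is possible, each remaining segment is one half cycle. If \(d_k\) are the resulting depths, the aging and wear costs are

\[ R_\Phi(x)=\sum_k\Phi(d_k),\qquad W_\varphi(x)=\sum_t\varphi(|\Delta x_t|). \]

Wear is thus measured on the stored-energy increments. Infinite values of \(\Phi\) and \(\varphi\) express energy and power limits.

Let \(K_c(x)=\sum_k(d_k-c)_+\). The next lemma collects known facts. Part (a) comes from the links between rainflow counts, interval crossings [12], hysteresis [13] and truncated variation [14]. Part (b) is weak majorization.

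**Lemma 1.**

(a) For \(c\ge0\), \(K_c(x)=\min\{\mathrm{TV}(p): |x_t-p_t|\le c/2\text{ for all }t\}\).

(b) If two finite nonnegative lists satisfy \(\sum(a_k-c)_+\le\sum(a'_k-c)_+\) for all \(c\ge0\), then \(\sum\Phi(a_k)\le\sum\Phi(a'_k)\) for every cost function \(\Phi\).

*Proof.* See Appendix A. ∎

In particular \(K_0=\mathrm{TV}\), and \(K_c(x)=0\) exactly when \(\mathrm{rng}(x)\le c\).

### D. Competitive Problem Formulation

If the BESS is made \(\gamma\) times larger, each part of the original size follows \(z/\gamma\). We seek a small \(\gamma\) such that, for all signals, benchmarks, horizons and cost functions,

\[ R_\Phi(z/\gamma)\le R_\Phi(y), \tag{2} \]
\[ W_\varphi(z/\gamma)\le W_\varphi(y). \tag{3} \]

For aging proportional to \(d^{\,\omega}\) with \(\omega\ge1\) and quadratic wear, the forms used in [1], this also gives the competitive ratio \(\gamma^{\max(\omega,2)}\) for \(R_\Phi+W_\varphi\).

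## III. PROPOSED SCHEME

Throughout this section \(\varepsilon>0\). Every way of explaining the observed signal by a benchmark will restrict \(g_t\) to an interval, and the controller chooses a point common to all these intervals. Intersecting intervals to adapt to an unknown scale is familiar from Lepski's method [15]. Here the task is to find intervals that control accumulated cycling and still have a common point at every step.

### A. Online Controller

**Counters.** For each \(C\ge0\), set \(U_0=D_0=0\) and

\[ U_t=\max\{U_{t-1},\,D_{t-1}+z_t-C\},\qquad D_t=\max\{D_{t-1},\,U_{t-1}-z_t-C\}. \tag{4} \]

Then \(q_t=U_t-D_t\) is the projection of \(q_{t-1}\) onto \([z_t-C,z_t+C]\), the play operator of hysteresis theory. The counters are its total upward and downward travel. By Lemma 1,

\[ K_{2C}(z)\le\mathrm{TV}(q)=U_T+D_T. \tag{5} \]

**Scenarios.** A *scenario* up to time \(t\) consists of a benchmark \(f\), numbers \(E,P\ge0\), and a decomposition

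\[ \Delta y_j=\Delta n_j+\ell_j+\pi_j\qquad(1\le j\le t), \]

where \(|n_j|\le E\) for \(0\le j\le t\) and \(|\ell_j|\le\eta P\). Thus the benchmark's battery use is split into a shallow part, a slow part and a remainder.

**Parameters.** Put

\[ \mu=1+\frac2\varepsilon,\qquad M=\frac2\varepsilon+\frac{\kappa+1}2,\qquad \lambda=1+\frac{M+\sigma}{\eta}. \]

The controller has two modes.

- *Mode A* treats aging. It uses \(\sigma=b=0\) and only scenarios with \(P=0\).
- *Mode B* treats aging and wear. It uses all scenarios, with \(\sigma=2(\kappa+1)/\eta\) and \(b=4/\varepsilon+2\mu^2/\sigma\).

To each scenario attach

\[ C=2\lambda E+2P+bP^2,\qquad B_t=\lambda\sum_{j\le t}|\pi_j|,\qquad w_t=f_t-g_t,\qquad e_t=z_t-n_t. \]

With the counters for this \(C\), define

\[ \hat U_t=\max\{U_t,\,D_t+e_t+E-C\},\qquad \hat D_t=\max\{D_t,\,U_t-e_t+E-C\}. \]

**Tests.** Let \(\beta(u)=\sum_{k\ge1}(u-k\varepsilon)_+\). This is the energy needed while a power deficit \(u\) is closed at rate \(\varepsilon\). Each scenario imposes the two tests

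\[ \hat D_t+e_t+E-C+\beta(P+w_t)\le B_t, \tag{6+} \]
\[ \hat U_t-e_t+E-C+\beta(P-w_t)\le B_t. \tag{6−} \]

Informally, the budget \(B_t\) must cover the travel already made and the travel that a full-rate benchmark ramp could still force.

**Algorithm 1: Forecast-free allocation between generators and BESS**

Input: \(\varepsilon\), \(\eta\) and the mode. For \(t=1,2,\dots\):

1. Read \(r_t\).
2. Let \(\mathcal G_t\) be the set of \(g_t\in[g_{t-1}-\kappa,\,g_{t-1}+\kappa]\) for which every scenario up to time \(t\) passes both tests.
3. Choose the point \(g_t\in\mathcal G_t\) nearest to \(r_t\), and assign \(r_t-g_t\) to the BESS.

**Remark 1.** The algorithm does not use the horizon or the cost functions. For \(\eta=1\), Mode A reduces to linear programming. The counters at time \(t-1\) are maxima of at most \(t\) affine functions of \(C\), since their slopes are integers in \([1-t,0]\). Only \(O(t(1+1/\varepsilon))\) affine pieces of \(\beta\) are relevant, since \(|w_t|\le(\kappa+1)t\). By (11) below, each choice of pieces gives a linear program for the worst scenario, and that program does not involve \(g_t\). Thus \(O(t^2(1+1/\varepsilon))\) programs determine \(\mathcal G_t\). No efficiency claim is made for the other cases.

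### B. Competitive Analysis

Comparison with an integral and the trapezoid rule give, for \(a\ge0\) and \(\delta>0\),

\[ \sum_{k\ge1}(a-k\delta)_+\le\frac{a^2}{2\delta},\qquad \sum_{k\ge0}(a-k\delta)_+\ge\frac a2+\frac{a^2}{2\delta}. \tag{7} \]

**Lemma 2.** In either mode, \(\mathcal G_t\) is a nonempty closed interval for every signal and every \(t\). Moreover, \(U_t\le B_t\) and \(D_t\le B_t\) in every scenario.

*Proof.* See Appendix B. ∎

This is the central step. Two scenarios can pull in opposite directions only if their benchmarks disagree about the current output. The ramp limit implies that they have disagreed for some time. Their batteries must then have moved apart, and this movement supplies enough tolerance or budget to satisfy both.

**Theorem 1.** Let \(\varepsilon>0\), \(\eta\in(0,1]\), and

\[ \gamma_A=\frac4{\eta\varepsilon}+2+\frac{\kappa+1}{\eta},\qquad \gamma_B=\gamma_A+2+\frac{4(\kappa+1)}{\eta^2}. \]

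For all signals, benchmarks, horizons and cost functions:

(a) Mode A satisfies (2) with \(\gamma=\gamma_A\).

(b) Mode B satisfies (2) and (3) with \(\gamma=\gamma_B\).

In both modes, \(\max_t|z_t|\le\frac\gamma2\,\mathrm{rng}(y)\).

The last bound shows that the enlarged BESS, started at the middle of its energy window, stays inside that window whenever the benchmark fits in the original one.

*Proof.* Note that \(\gamma_A=2\lambda\) in Mode A and \(\gamma_B=2\lambda+2\) in Mode B.

*Aging.* Fix \(c\ge0\) and let \(p\) attain the minimum in Lemma 1(a) for \(y\). Use the scenario

\[ n=y-p,\qquad E=c/2,\qquad P=0,\qquad \pi=\Delta p. \]

It has \(C=\lambda c\) and \(B_T=\lambda K_c(y)\). By (5) and Lemma 2,

\[ K_{2\lambda c}(z)\le\mathrm{TV}(q)\le2\lambda K_c(y). \tag{8} \]

Since \(\gamma\ge2\lambda\), we get \(K_c(z/\gamma)\le K_c(y)\) for all \(c\), and Lemma 1(b) gives (2). For \(c=\mathrm{rng}(y)\), (8) gives \(q\equiv0\), so \(|z_t|\le\lambda c\).

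*Wear.* Consider Mode B and fix \(c\ge0\). Take \(E=0\), \(n=0\) and \(P=c/\eta\). Let \(\ell_t\) be the projection of \(\Delta y_t\) onto \([-c,c]\), so that

\[ \Pi:=\sum_t|\pi_t|=\sum_t(|\Delta y_t|-c)_+. \]

Put \(\zeta_t=\Delta z_t-\pi_t\). By (1), \(\zeta_t=\theta_tw_t+\ell_t\) for some \(\theta_t\in[\eta,1]\). Hence

\[ \theta_t(w_t-P)\le\zeta_t\le\theta_t(w_t+P). \]

Let \(G=\gamma\eta-2=4\eta+4/\varepsilon+\varepsilon+2\sigma\). Then \(G\ge2(\mu+\sigma-1)\). Since \(\sigma\ge\eta\sigma\ge4\),

\[ \frac{\eta G}2\ge4,\qquad \frac{G^2}4\ge\mu^2+\mu\sigma\ge\frac{\sigma b}2. \tag{9} \]

Suppose \(\zeta_t>\gamma c\). Then \(w_t-P>GP\). Let \(I\subseteq\{1,\dots,T\}\) be the maximal interval containing \(t\) on which \(w>P\). We have \(\zeta>0\) on \(I\).

Recall that \(|\Delta w|\le\kappa+1\) and \(w_0=0\). So whenever \(GP-(\kappa+1)k>0\), the time \(t-k\) lies in \(I\), and

\[ \min(\zeta_{t-k},\gamma c)\ge\eta\big(GP-(\kappa+1)k\big). \]

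By (7) and (9),

\[ \sum_I\min(\zeta_j,\gamma c)\ge\frac{\eta GP}2+\frac{G^2P^2}{\sigma}\ge4P+2bP^2=2C. \]

Using \(|z-q|\le C\) at the two ends of \(I\), we obtain

\[ \sum_I(\zeta_j-\gamma c)_+\le\sum_I\Delta z_j+\sum_I|\pi_j|-2C\le\sum_I\big(|\Delta q_j|+|\pi_j|\big). \]

The same argument treats \(\zeta_t<-\gamma c\) on the maximal intervals where \(w<-P\). All these intervals are disjoint, and \(\mathrm{TV}(q)\le2\lambda\Pi\) by Lemma 2. Therefore

\[ \sum_t(|\Delta z_t|-\gamma c)_+\le\Pi+\sum_t(|\zeta_t|-\gamma c)_+\le(2\lambda+2)\Pi=\gamma\Pi. \]

Divide by \(\gamma\) and apply Lemma 1(b) to obtain (3). ∎

Energy neutrality and withdrawal of the BESS after an event, two design goals of [1], now follow.

**Corollary 1.**

(a) If \(|r_t|\le\bar r\) for all \(t\), then Mode B keeps \(|z_t|\le2\bar r/\eta+b\bar r^2/\eta^2\) for all \(t\).

(b) If \(r\) eventually coincides with a benchmark, for example if it is eventually constant, then \(\sum_t|r_t-g_t|<\infty\) in either mode.

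*Proof.* For (a), take \(f=0\), \(E=0\), \(\pi=0\) and \(P=\bar r/\eta\). Lemma 2 gives \(q\equiv0\), so \(|z_t|\le C\). For (b), \(\mathrm{TV}(y)\) is bounded in \(T\). Apply (8) with \(c=0\), and then (1). ∎

If only energy capacity matters, a simpler controller attains a constant that Section IV shows to be exact.

**Theorem 2.** Let \(\varepsilon>0\) and \(\Gamma=1+2/(\eta\varepsilon)\). There is a controller such that, for all signals, benchmarks and horizons,

\[ \max_t|z_t|\le\Gamma\,\mathrm{rng}(y). \]

*Proof.* In Algorithm 1, use only scenarios with \(P=0\) and \(\pi=0\), and replace the tests by

\[ \pm e_t+E+\beta(\pm w_t)\le2\Gamma E. \]

They hold at \(t=0\). Steps 2 and 5 of Appendix B apply with \(\hat U=\hat D=0\), so it remains to exclude a conflict.

Suppose scenario 1 fails the upper test and scenario 2 fails the lower test at the same \(g_t\). Then \(w_{1,t}>0>w_{2,t}\). Put \(\nu=f_{1,t}-f_{2,t}\) and \(E=E_1+E_2\). Step 3 of Appendix B gives \(\eta\nu^2/4\le2E\). Adding the failed tests, and using \(e_{1,t}-e_{2,t}\le E\) and (7), gives

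\[ 2\Gamma E<2E+\frac{\nu^2}{2\varepsilon}\le2\Gamma E, \]

which is impossible.

Finally, let \(n\) be \(y\) minus the midpoint of its range, and let \(E=\mathrm{rng}(y)/2\). Then \(|z_t|\le|e_t|+E\le2\Gamma E\). ∎

**Remark 2.** Theorems 1(a) and 2 remain true if \(f\) and \(g\) must lie in a common output interval containing zero. Intersect the interval in step 2 of Algorithm 1 with it. At the upper output limit \(w_t\le0\), so every upper test holds by Step 2 of Appendix B. The lower limit is symmetric.

### C. Allocation Within the Aggregated BESS

Consider \(N\) units with a common efficiency \(\eta\) and no power limits or wear costs. Unit \(i\) has an aging cost function \(\Phi_i\) that is infinite beyond some finite depth.

A fleet benchmark chooses \(f\) and paths \(y_i\) with \(\sum_iy_i=y\). This covers every schedule in which the units share a charging or discharging mode at each step. For \(\eta=1\) it covers all schedules.

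**Theorem 3.** Under these assumptions, the path \(z\) of Mode A can be split causally as \(z=\sum_iz_i\), with each unit delivering a nonnegative share of \(r_t-g_t\), so that for every fleet benchmark and horizon

\[ \sum_iR_{\Phi_i}(z_i/\gamma_A)\le\sum_iR_{\Phi_i}(y_i). \]

*Proof.* The construction is a continuous version of dispatching depth segments in order of marginal cost [16].

For \(\xi>0\), let \(s_i(\xi)\) be the largest minimizer of \(\Phi_i(d)-\xi d\), and let \(S(\xi)=\sum_is_i(\xi)\). These functions are finite and nondecreasing, and

\[ \Phi_i(d)=\int_0^\infty(d-s_i(\xi))_+\,d\xi,\qquad\text{so}\qquad R_{\Phi_i}=\int_0^\infty K_{s_i(\xi)}\,d\xi. \]

The vectors \((s_i(\xi))_i\), together with zero, are totally ordered. So there are nondecreasing functions \(h_i\) with

\[ h_i(0)=0,\qquad \sum_ih_i(s)=s,\qquad h_i(S(\xi))=s_i(\xi). \]

To obtain them, extend by continuity, interpolate linearly across gaps, and use equal slopes beyond \(\sup S\). Each \(h_i\) is 1-Lipschitz.

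Let \(x=z/\gamma_A\) and \(q_0(s)=0\). Let \(q_t(s)\) be the projection of \(q_{t-1}(s)\) onto \([x_t-s/2,\,x_t+s/2]\). Rescaling (8) gives \(\mathrm{TV}(q(s))\le K_s(y)\).

By induction, \(q_t(\cdot)\) is \(\frac12\)-Lipschitz. It equals \(x_t\) at zero and vanishes for large \(s\). Define

\[ m_t(s)=-\partial_sq_t(s),\qquad x_{i,t}=\int_0^\infty h_i'(s)\,m_t(s)\,ds,\qquad z_i=\gamma_Ax_i. \]

Then \(\sum_ix_i=x\).

If \(\Delta x_t\ge0\), then \(\Delta q_t(s)=(x_t-s/2-q_{t-1}(s))_+\) is nonincreasing in \(s\), so \(\Delta m_t\ge0\) almost everywhere. The case \(\Delta x_t\le0\) is symmetric. Thus all units move in the direction of \(x\), and unit \(i\) realizes \(z_i\) by delivering the share \(\Delta x_{i,t}/\Delta x_t\). If \(\Delta x_t=0\), all units idle. It also follows that \(\int_s^\infty|\Delta m_t|=|\Delta q_t(s)|\).

Fix \(\xi\), write \(S=S(\xi)\), and put \(p_{i,t}=\int_S^\infty h_i'm_t\). Then \(|x_i-p_i|\le s_i(\xi)/2\). By Lemma 1(a),

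\[ \sum_iK_{s_i(\xi)}(x_i)\le\sum_i\mathrm{TV}(p_i)\le\mathrm{TV}(q(S))\le K_S(y)\le\sum_iK_{s_i(\xi)}(y_i). \]

The last inequality follows by adding the minimizers for the paths \(y_i\). Integrating over \(\xi\) completes the proof. ∎

Once the functions \(h_i\) are fixed, each unit computes its share from the broadcast signal \(z\) alone.

## IV. WORST-CASE STUDY

We now allow the controller an exact *preview* of \(L\ge0\) steps, so that \(g_t\) may depend on \(r_1,\dots,r_{t+L}\). Constants in \(O(\cdot)\) depend only on \(\varepsilon,\eta,L\).

The next lemma adapts the indistinguishable parabolas of [9, Proposition 3.3]. It adds the energy spent in catching up.

**Lemma 3.** Let \(\varepsilon>0\) and \(H>L\). Suppose that \(r=f\) on \([t-H,t]\), that both fall there by one per step, and that \(|r_{t-L}-g_{t-L}|\le1\). Then \(r\) can be changed after \(t\), and \(f\) after \(t-H\), so that:

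- \(y\) falls by \(\eta H(H+1)\), regains this amount at step \(t+1\), and \(r=f\) thereafter;
- \(z\) is unchanged up to \(t-L\), and later exceeds \(z_{t-L}\) by at least \((\eta+2/\varepsilon)H^2-O(H)\).

If \(r\) and \(f\) rise instead, the mirrored statement holds: \(y\) rises by \(H(H+1)\) and returns, and \(z\) falls by at least \((1+2\eta/\varepsilon)H^2-O(H)\). If \(\varepsilon=0\) and \(H\) is large, the same construction makes \(z\) unbounded.

*Proof.* See Appendix C. ∎

### A. Case Study 1: A Single Hidden Ramp

**Theorem 4.** Suppose a controller with finite preview guarantees \(\max_t|z_t|\le\Gamma'\,\mathrm{rng}(y)\), with \(\Gamma'<\infty\), for all signals, benchmarks and horizons. Then \(\varepsilon>0\) and \(\Gamma'\ge1+2/(\eta\varepsilon)\).

*Proof.* For \(r_t=-t\), the benchmark \(f=r\) has \(y\equiv0\). The guarantee therefore forces \(g=r\). Apply Lemma 3 with \(t=H\). The new benchmark has range \(\eta H(H+1)\), and both claims follow as \(H\to\infty\). ∎

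Inequality (2) for all cost functions implies \(\mathrm{rng}(z)\le\gamma\,\mathrm{rng}(y)\). So it too is impossible without headroom.

### B. Case Study 2: Repeated Hidden Ramps

**Theorem 5.** Let \(\varepsilon>0\), \(L<\infty\), and

\[ 0<\gamma<\gamma_0:=2+\frac2\varepsilon\Big(\eta+\frac1\eta\Big). \]

There is a cost function \(\Phi\) for which no controller with preview \(L\) satisfies (2) for all signals, benchmarks and horizons, even if it knows \(\Phi\).

*Proof.* For large \(c\), let \(\Phi(d)=d\) for \(d\le c\) and \(\Phi(d)=\infty\) otherwise. Suppose (2) holds. Whenever \(y\) stays in \([0,c]\), it follows that

\[ \mathrm{rng}(z)\le\gamma c,\qquad \mathrm{TV}(z)\le\gamma\,\mathrm{TV}(y). \]

We build the signal in stages, keeping \(y\) in \([0,c]\). Suppose the completed stages have made \(z\) visit the values \(z^-\le z^+\), initially both zero.

Continue with a periodic signal \(r=f\) made of long flat, rising and falling legs, with slopes \(0,1,-1\). Along it \(y\) is constant, so \(\mathrm{TV}(z)\) stays bounded. Hence \(z_t\) converges to some \(z_\infty\), and \(r_t-g_t\to0\).

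On a flat leg, adding a triangular bump to \(f\) moves \(y\) monotonically to either end of \([0,c]\). This does not change the signal, so it does not affect the controller. We thus have two options.

- Move \(y\) to \(c\), and apply Lemma 3 at the end of a late falling leg, with the largest \(H\) such that \(\eta H(H+1)\le c\). Then \(z\) rises at least to \(z_\infty+J_+\), where \(J_+=(1+2/(\eta\varepsilon))c-O(\sqrt c)\).
- Move \(y\) to \(0\), and use a late rising leg, with the largest \(H\) such that \(H(H+1)\le c\). Then \(z\) falls at least to \(z_\infty-J_-\), where \(J_-=(1+2\eta/\varepsilon)c-O(\sqrt c)\).

The better option makes the range of \(z\) at least

\[ \max\{z_\infty+J_+-z^-,\ z^+-z_\infty+J_-\}\ge\tfrac12\,(z^+-z^-+J_++J_-). \]

End the stage more than \(L\) steps after the new extreme value, so that later stages cannot alter it. Repeating the construction gives

\[ \gamma c\ge J_++J_-=\gamma_0c-O(\sqrt c), \]

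which is false for large \(c\). ∎

For \(\eta=1\), the bounds compare as follows.

| Headroom | Lower bound \(\gamma_0\) | Aging, \(\gamma_A\) | Aging and wear, \(\gamma_B\) | Peak deviation, \(\Gamma\) (exact) |
|---|---|---|---|---|
| \(\varepsilon\) | \(4/\varepsilon+2\) | \(4/\varepsilon+4+\varepsilon\) | \(4/\varepsilon+14+5\varepsilon\) | \(2/\varepsilon+1\) |
| 0.1 | 42 | 44.1 | 54.5 | 21 |
| 1 | 6 | 9 | 23 | 3 |

A controller need not use all its headroom, so each upper bound may also be evaluated at any smaller \(\varepsilon\).

## V. CONCLUSION

In the ramp-limited model of AGC, headroom and a larger battery together replace perfect foresight, for all convex rainflow and wear costs at once. For lossless storage, the necessary and sufficient enlargement is \(4/\varepsilon+O(1)\) as \(\varepsilon\to0\). For the peak energy deviation, the factor is exactly \(1+2/(\eta\varepsilon)\). The lower bounds hold under every finite preview.

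Three questions are not settled here. They are the exact best constant in (2), a bounded-memory controller with the same factor, and the extension of Theorem 3 to heterogeneous efficiencies and power costs.

## VI. APPENDIX

### A. Proof of Lemma 1

(a) Fix a level \(a\). Label a point *low* if it is below \(a-c/2\), and *high* if it is above \(a+c/2\). Let \(N(a)\) count the changes of label along \(x\), ignoring unlabeled points.

A rainflow removal lowers \(N(a)\) by two if the removed points have opposite labels. Otherwise it leaves \(N(a)\) unchanged. In the final residue, the segments form nested intervals that first grow and then shrink. There, \(N(a)\) is the number of segments whose ends have opposite labels. A half cycle of depth \(d\) has oppositely labeled ends for a set of levels of measure \((d-c)_+\). Therefore

\[ \int N(a)\,da=K_c(x). \]

If \(|x-p|\le c/2\), every change of label forces \(p\) to cross \(a\). Total variation is the integral of the number of crossings, so \(\mathrm{TV}(p)\ge K_c(x)\).

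For the converse, a constant \(p\) suffices if \(\mathrm{rng}(x)\le c\). Otherwise, assume by symmetry that the running range first exceeds \(c\) on an upward step, and let \(x_{\min}\) be the minimum up to that step. Start \(p\) at \(x_{\min}+c/2\), and move it only as far as needed to keep \(|x-p|\le c/2\).

For almost every \(a\), the crossings of \(a\) by \(p\) alternate in direction. Upward crossings occur at high points of \(x\), and downward crossings at low points. By the choice of \(p_0\), the first crossing is preceded by a point with the opposite label. So \(p\) crosses \(a\) at most \(N(a)\) times, and \(\mathrm{TV}(p)\le K_c(x)\).

(b) Assume the right side is finite. The hypothesis gives \(\max a_k\le\max a'_k\), so \(\Phi\) is finite on both lists. Its piecewise linear interpolant at zero and the listed points is a nonnegative combination of functions \((\cdot-c)_+\). The claim follows. ∎

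### B. Proof of Lemma 2

**Step 1: Estimates for one scenario.** By (1), \(\Delta e_t=\theta_tw_t+\ell_t+\pi_t\) with \(\theta_t\in[\eta,1]\). Since \(|\ell_t|\le\theta_tP\),

\[ (\pm\Delta e_t)_+\le(P\pm w_t)_++|\pi_t|. \tag{10} \]

Substitute (4) into the definitions of \(\hat U_t\) and \(\hat D_t\). Because \(|z_t-e_t|\le E\le C\), two of the four resulting terms are dominated in each case. This leaves

\[ \hat U_t=\max\{U_{t-1},\,D_{t-1}+e_t+E-C\},\qquad \hat D_t=\max\{D_{t-1},\,U_{t-1}-e_t+E-C\}. \tag{11} \]

Consequently,

\[ \hat U_t\le\hat U_{t-1}+(\Delta e_t)_+,\qquad \hat D_t\le\hat D_{t-1}+(-\Delta e_t)_+. \tag{12} \]

At time zero, \(\hat U_0=\hat D_0=0\). Both tests hold then, because \(C\ge2E+P^2/(2\varepsilon)\).

If the tests hold up to time \(j\), then

\[ U_j\le\hat U_j\le B_j,\qquad D_j\le\hat D_j\le B_j. \tag{13} \]

Indeed, in each maximum in (11), the first term is at most \(B_{j-1}\) by induction. The second is at most \(B_j\) by the corresponding test.

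Now assume that all tests hold before time \(t\), and let \(\mathcal I=[g_{t-1}-\kappa,\,g_{t-1}+\kappa]\).

**Step 2: Each family of tests can be passed.** Put \(u_t=P+w_t\). By (10) and (12), the left side of (6+) increases from \(t-1\) to \(t\) by at most

\[ |\pi_t|+(u_t)_++\beta(u_t)-\beta(u_{t-1})=|\pi_t|+\beta(u_t+\varepsilon)-\beta(u_{t-1}). \]

The right side increases by \(\lambda|\pi_t|\ge|\pi_t|\). So (6+) holds if \(u_t\le0\) or if \(u_t\le u_{t-1}-\varepsilon\). The second condition holds in every scenario when \(g_t=g_{t-1}+\kappa\).

Symmetrically, (6−) holds if \(P-w_t\le0\), and it holds in every scenario when \(g_t=g_{t-1}-\kappa\).

**Step 3: Disagreement forces battery movement.** Take two scenarios, indexed 1 and 2. In this step and the next, \(E\), \(P\), \(C\) and \(B_j\) denote sums over the two. Define

\[ v_j=f_{1,j}-f_{2,j}-P,\qquad \nu=(v_t)_+,\qquad h=\max\{1,\lceil\nu/2\rceil\}. \]

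Since \(v_t\le2t\), we have \(h\le t\). Put

\[ A=\sum_{k=0}^{h-1}(\nu-2k)=h(\nu-h+1),\qquad \Pi=\sum_{j=t-h+1}^{t}\big(|\pi_{1,j}|+|\pi_{2,j}|\big). \]

From \(h-1\le\nu/2\le h\) we get \(A\ge\nu^2/4\) and \(A\ge h(h-1)\).

Suppose \(\nu>0\). The benchmark ramp limit gives \(v_{t-k}\ge\nu-2k>0\) for \(0\le k<h\). For \(j=t-k\), (1) then yields

\[ \eta(v_j+P)\le\Delta y_{2,j}-\Delta y_{1,j}\le\Delta(n_2-n_1)_j+\eta P+|\pi_{1,j}|+|\pi_{2,j}|. \]

Summing over these \(h\) steps gives

\[ \eta A\le2E+\Pi. \tag{14} \]

This also holds for \(\nu=0\), since then \(A=0\).

**Step 4: The two families never conflict.** Suppose some \(g_t\in\mathcal I\) violates (6+) in scenario 1 and (6−) in scenario 2. By Step 2, both \(P_1+w_{1,t}\) and \(P_2-w_{2,t}\) are positive. Their sum is \(v_t+2P\le\nu+2P\). By (7),

\[ \beta(P_1+w_{1,t})+\beta(P_2-w_{2,t})\le\frac{(\nu+2P)^2}{2\varepsilon}\le\frac2\varepsilon\,(A+P\nu+P^2). \tag{15} \]

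For \(0\le k<h\), put \(\alpha_k=P_1-w_{1,t-k}\) and \(\alpha'_k=P_2+w_{2,t-k}\). The same positivity, together with \(|\Delta w|\le\kappa+1\), gives

\[ \alpha_k\le2P_1+(\kappa+1)k,\qquad \alpha'_k\le2P_2+(\kappa+1)k. \]

If \(\nu>0\), then \(\alpha_k+\alpha'_k=-v_{t-k}<0\), so at most one of them is positive. If \(\nu=0\), only \(k=0\) occurs. In both cases,

\[ \sum_{k<h}\big((\alpha_k)_++(\alpha'_k)_+\big)\le2Ph+\frac{\kappa+1}2h(h-1)\le2P+P\nu+\frac{\kappa+1}2A. \]

Apply (13) at time \(t-h\), and then (10) and (12) over the last \(h\) steps. Since \(B_{t-h}=B_t-\lambda\Pi\),

\[ \hat D_{1,t}+\hat U_{2,t}\le B_t-(\lambda-1)\Pi+2P+P\nu+\frac{\kappa+1}2A. \tag{16} \]

We also have

\[ e_{1,t}-e_{2,t}=n_{2,t}-n_{1,t}\le E,\qquad C\ge2\lambda E+2P+\frac b2P^2. \]

Add the two violated tests and insert these bounds, (15) and (16). Then use (14) and \(\eta(\lambda-1)=M+\sigma\):

\[ \begin{aligned} 0&<-(\lambda-1)(2E+\Pi)+MA+\mu P\nu-\Big(\frac b2-\frac2\varepsilon\Big)P^2\\ &\le-\sigma A+\mu P\nu-\Big(\frac b2-\frac2\varepsilon\Big)P^2. \end{aligned} \]

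In Mode A the last expression is zero. In Mode B it is at most

\[ -\frac{\sigma\nu^2}4+\mu P\nu-\frac{\mu^2P^2}\sigma=-\frac1\sigma\Big(\frac{\sigma\nu}2-\mu P\Big)^2\le0. \]

Either case is a contradiction.

**Step 5: Selection.** By (11), the left side of (6+) is continuous and nonincreasing in \(g_t\). That of (6−) is continuous and nondecreasing. So the points of \(\mathcal I\) passing all upper tests form a closed interval, and so do those passing all lower tests.

Both intervals are nonempty by Step 2, and they cover \(\mathcal I\) by Step 4. Since \(\mathcal I\) is connected, their intersection \(\mathcal G_t\) is a nonempty closed interval. This completes the induction, and (13) gives the bounds on the counters. ∎

### C. Proof of Lemma 3

Let the new benchmark rise by one per step from time \(t-H\) onward. Then \(f_{t-H+k}-r_{t-H+k}=2k\) for \(0\le k\le H\), so \(y\) falls by \(\eta H(H+1)\). Set

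\[ r_{t+1}=f_{t+1}+\eta H(H+1),\qquad r_j=f_j\quad(j>t+1). \]

This gives the stated behavior of \(y\).

The controller's decisions up to time \(t-L\) are unchanged. Hence \(|r_j-g_j|\le a:=1+(\kappa+1)L\) on \([t-L,t]\). It follows that \(z_t\ge z_{t-L}-La\) and

\[ f_{t+k}-g_{t+k}\ge2H-a-k\varepsilon\qquad(k\ge0). \]

The BESS must discharge for as long as this lower bound is positive. For large \(H\), the path \(z\) therefore exceeds \(z_{t-L}\) by at least

\[ \eta H(H+1)+\beta(2H-a)-La=(\eta+2/\varepsilon)H^2-O(H), \]

where (7) was used. If \(\varepsilon=0\), the discharge never falls below \(2H-a\), so \(z\) is unbounded.

In the mirrored case, let the benchmark fall by one per step, so that \(y\) rises by \(H(H+1)\). Use the impulse \(-H(H+1)/\eta\) at time \(t+1\). The controller's BESS must now charge, and \(z\) falls by at least \(H(H+1)+\eta\beta(2H-a)-La\). ∎
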